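# Selling in Stages through an Information Intermediary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells quality to a buyer who learns his value only from an intermediary. The intermediary cares about the buyer, is biased toward high quality, and commits to a disclosure policy after seeing how the good will be sold. Kyriazis and Lou (2026) study the seller's best menu. We allow any finite multi-stage procedure with binding choices, and let the intermediary speak before every choice. For regular priors with a weakly decreasing hazard rate, we solve this problem for every positive bias. Ladders of successive upgrades are optimal, and above an explicit bias they extract the first-best surplus. The key is a Myersonian rent bound, which holds for all procedures and biases if and only if the hazard rate is weakly decreasing. For bounded values with an increasing hazard rate and interior efficient quality at the top, ladders strictly beat every menu and extract the first best when the bias is large. With a small bias and smooth primitives, two-item shortlists do better still. They are optimal if advice is cheap talk, under a standard selection. The exact optimum with commitment, bounded values and a small or moderate bias remains open.

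## 1 Introduction

Many purchases are made on advice, and many are made in steps. A firm buys a basic software package and later asks its engineers whether to add a module. A ministry narrows a procurement to two systems and then asks its generals which to take. The seller sets the order of these decisions, and the advisor decides what the buyer knows at each of them.

Kyriazis and Lou (2026) propose a tractable model of such advice. A monopolist posts a menu, an intermediary who overvalues quality designs the buyer's information, and the buyer chooses once. The seller responds with a coarse product line. At best, she earns what she would earn by designing the information herself, as in Bergemann, Heumann and Morris (2026). Menus are without loss if all advice precedes the buyer's first decision. They need not be if the advisor remains available during the sale.

In this paper, we keep their preferences and order of commitment and ask how the seller should sell. She may choose any finite decision tree, including entry fees, options, lotteries, expiring offers and items that nobody buys. We call a class of procedures optimal if its profits approach the supremum over all of them.

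Our main result solves this problem for regular priors with a weakly decreasing hazard rate, such as the exponential and Pareto distributions (Proposition 2). For every positive bias, it is optimal to offer upgrades one at a time until the buyer declines. The allocation maximizes a virtual surplus with one endogenous weight. Above a finite bias, the allocation is efficient and the buyer keeps nothing.

The difficulty is the upper bound. One would like to treat the intermediary as a privately informed buyer and apply the envelope theorem. But he commits, so he may accept a bad item in one state to keep the buyer obedient in another. We show that he nevertheless earns at least the usual information rent in every procedure when the hazard rate is weakly decreasing. For every other prior, some bias and some two-stage procedure leave him less (Proposition 1).

We then turn to the environment of Kyriazis and Lou, with bounded values and an increasing hazard rate, assuming that efficient quality is interior at the top. We find the best ladder in closed form (Proposition 3). It strictly beats every menu at every positive bias, and in the limit it sells a continuum of qualities. At a large bias it extracts the first best, which no menu does even when the seller controls information.

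At a small bias, and with smooth primitives, the seller does better by having the buyer first commit to a pair of items and then choose between them (Proposition 4). She then earns what she would earn if the intermediary made the purchase. This is optimal when advice is cheap talk, under a standard selection. With commitment it is only a lower bound, and we do not determine the exact optimum in this range.

Two further results use the same tools. Kyriazis and Lou leave open what happens when the seller can pay the intermediary. We answer this for an otherwise unbiased intermediary, under a bound on his taste for money that is unnecessary for the uniform prior (Proposition 5). We also extend the optimal procedures to symmetric auctions (Proposition 6).

### Related Literature

The model is that of Kyriazis and Lou (2026), which builds on Mussa and Rosen (1978). The closest work on dynamic selling is Malenko and Tsoy (2019), whose advisors use cheap talk. They show that an English auction can outperform static formats because a bidder cannot take back a bid. Grenadier, Malenko and Malenko (2016) find the same force in stopping problems. Our ladders use this idea. We also take from their work the observation that gradual advice can replicate delegation when there is no pooling at the top. Our contributions are the bound over all procedures under commitment and, under cheap talk, a procedure that eliminates the pooling.

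Bergemann and Wambach (2015) and Heumann (2020) show that a seller who controls information gains by disclosing a rising lower bound on the buyer's value. Ely and Szydlowski (2020) use related policies to prolong effort. Here disclosure must be optimal for a third party.

Golosov, Skreta, Tsyvinski and Wilson (2014) group distant states to sustain full revelation in dynamic cheap talk. Chakraborty and Harbaugh (2007) make biases cancel across issues. Our shortlists combine these ideas in a single purchase. Doval and Ely (2020) design information and extensive forms jointly, whereas here they have different designers. Inderst and Ottaviani (2012) study commissions to advisors who care about their clients, and Rappoport and Somma (2017) study rewards that depend on posteriors. Our proofs use the price functions of Dworczak and Martini (2019).

### Organization of the Paper

Section 2 sets up the model, and Section 3 introduces obedience and ladders. Sections 4 and 5 treat decreasing and increasing hazard rates. Section 6 computes the Uniform-Quadratic case, Section 7 discusses auctions, and Section 8 concludes. The Appendix contains the proofs.

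## 2 Model

A monopolist (she) faces a buyer (he) and an intermediary (he). The buyer's value $\theta$ has distribution $F$, with a finite mean and a continuous positive density $f$ on $[0,\bar\theta)$, where $\bar\theta\le\infty$. Neither the seller nor the buyer knows $\theta$. If quality $q\in[0,\bar q]$ is sold for a transfer $t$, the buyer, intermediary and seller receive, respectively,
$$u=\theta q-t,\qquad u+bq,\qquad t-c(q).$$
The cost $c$ is increasing, strictly convex and continuously differentiable, with $c(0)=0$. The bias $b$ is commonly known and, except in Section 5.3, positive. Monotonicity is weak unless we say otherwise.

**Definition 1.** A *procedure* is a finite tree of buyer moves and public chance moves, with an item $(q,t)$ at each leaf. A *plan* selects a move at each of the buyer's nodes. Some plan must yield $(0,0)$ for sure.

A finite menu is a procedure with one decision. Moves are binding, so the buyer may end up regretting an earlier purchase.

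The seller first announces a procedure. The intermediary then commits to a policy that sends a signal before each move of the buyer, including the first. Signals may depend on $\theta$ and on the history. Finally, the buyer best responds.

An *outcome* is a policy and a best response that jointly maximize the intermediary's payoff. Thus the buyer breaks ties in the intermediary's favor, as in Kyriazis and Lou. Let $\Pi^*$ be the supremum of profit over procedures and their outcomes.

We use the notation
$$\eta(\theta)=\frac{1-F(\theta)}{f(\theta)},\qquad \varphi(\theta)=\theta-\eta(\theta),\qquad m(v)=\mathbb E[\theta-v\mid\theta\ge v]=\mathbb E[\eta(\theta)\mid\theta\ge v].$$
Let $\pi(x)=\max_q\{xq-c(q)\}$, with maximizer $q^{FB}(x)$. We consider two alternative environments.

**Assumption 1.** $\bar\theta=\infty$, the hazard rate $1/\eta$ is decreasing, and $\varphi$ is strictly increasing.

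**Assumption 2.** $\bar\theta=1$, the hazard rate is increasing, and $c'(0)<1<c'(\bar q)$.

Assumption 1 covers the exponential distribution and the Pareto distributions $1-F(\theta)=(1+\theta)^{-\alpha}$ with $\alpha>1$. Assumption 2 is the setting of Kyriazis and Lou, with efficient quality interior at the top.

## 3 Preliminary Analysis

### 3.1 Reformulating the Intermediary's Problem

Given $\theta$, a policy and a buyer strategy induce a lottery over plans. For a move $a$, let $\mathbf 1_a$ indicate that play passes through $a$. Let $z$ be a continuation plan from the node at which $a$ is available, with expected quality $q_z$ and buyer payoff $u_z(\theta)$. The buyer could switch to $z$ whenever he is about to take $a$. Hence
$$O_{az}:=\mathbb E\big[\mathbf 1_a\,(u-u_z(\theta))\big]\ge0\quad\text{for all }a,z.\tag{B-OB}$$

Conversely, take a state-dependent lottery over plans that satisfies (B-OB). Let the intermediary recommend one move at a time and fall silent after disobedience. Then no first deviation is profitable. This is the standard revelation argument for multistage games (Myerson, 1986).

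The intermediary therefore maximizes $\mathbb E[u+bq]$ subject to (B-OB). The objective and constraints are linear in the vector $(\Pr(s),\mathbb E[\theta\mathbf 1_s])_s$, indexed by plans $s$. These vectors form a compact convex set, so an outcome exists.

### 3.2 Two Benchmarks

Define
$$\Pi^{FB}=\mathbb E\,\pi(\theta),\qquad \Pi^D=\mathbb E\,\pi(\varphi(\theta)+b).$$
The first is the first-best surplus. Because the buyer can stay out, $\Pi^*\le\Pi^{FB}$. The second is the *delegation profit*. Under either assumption, it is the Mussa–Rosen profit from selling directly to an informed agent of type $\theta+b$.

### 3.3 Upgrade Ladders

**Definition 2.** A *ladder* offers quality increments $\Delta_1,\dots,\Delta_N>0$ in order, at unit prices $r_1,\dots,r_N$. The first refusal ends the sale, and the buyer keeps what he has bought.

**Lemma 1.** *Fix cutoffs $0\le v_1<\dots<v_N<\bar\theta$ and markups $b=\beta_0\ge\beta_1\ge\dots\ge\beta_N>0$. Set $r_j=v_j+\beta_j$. Suppose that*
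$$S_k:=\sum_{j\ge k}\Delta_j\,(1-F(v_j))\,(m(v_j)-\beta_j)\ge0$$
*for every $k$, with equality whenever $\beta_k<\beta_{k-1}$. Then in every outcome the buyer almost surely buys step $j$ if and only if $\theta\ge v_j$. His expected surplus is $S_1$.*

The intermediary achieves this by disclosing at step $j$ only whether $\theta\ge v_j$.

**Example 1.** Let $\theta$ be uniform on $[0,1]$, $c(q)=q^2/2$ and $b\ge2/5$. Offer two steps of size $2/5$ at unit prices $3/5$ and $4/5$. Lemma 1 applies with cutoffs $1/5$ and $3/5$, and profit is $4/25$. The best menu earns $4/27$, even when the seller controls information (Kyriazis and Lou, 2026, Example 3).

A buyer who stops after one step has posterior mean $2/5$ and has paid $3/5$ per unit. He would reject this item in a menu. In the ladder, he buys it while he is still pooled with higher types.

## 4 Decreasing Hazard Rate

If the intermediary chose an item state by state, the envelope theorem would give him an expected payoff of at least $\mathbb E[\eta q]$. In a procedure, he cannot always imitate another state, because doing so changes beliefs and may destroy obedience. Our first result says exactly when the seller can exploit this.

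**Proposition 1.** *The inequality*
$$\mathbb E[u+bq]\ \ge\ \mathbb E[\eta(\theta)\,q]\tag{1}$$
*holds for every $b>0$, every procedure and every outcome if and only if the hazard rate is decreasing.*

To see the idea, let the intermediary discard a small mass of the lowest states and have each remaining state play the role of a slightly lower one. The value attached to the role of $\theta$ rises in proportion to $\eta(\theta)$. This shift yields (1), provided it does not make obedience more costly.

A binding obedience constraint must concern a deviation that weakly lowers expected quality, since otherwise the intermediary would welcome the deviation. A uniform rise in values therefore relaxes every binding constraint. A rise that is larger in higher states may tighten some of them, because an outcome need not be monotone. We show that it still relaxes their sum, weighted by the multipliers. If instead $\eta$ falls somewhere, the seller can construct a constraint that the shift tightens.

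**Proposition 2.** *Under Assumption 1, for every $b>0$,*
$$\Pi^*=\min_{\mu\in[0,1]}\ \mathbb E\,\pi\big(\theta-\mu(\eta(\theta)-b)\big).$$
*Ladders are optimal. If $\mu^*$ is a minimizer, they approach $\Pi^*$ with limiting allocation and markup*
$$q^*(\theta)=q^{FB}\big(\theta-\mu^*(\eta(\theta)-b)\big),\qquad \beta=\min\Big\{b,\ \frac{\mathbb E[\eta q^*]}{\mathbb E[q^*]}\Big\}.$$
*The markup is the same at every step. Moreover, $\Pi^*=\Pi^{FB}$ if and only if*
$$b\ge b^*:=\frac{\mathbb E[\eta(\theta)\,q^{FB}(\theta)]}{\mathbb E[q^{FB}(\theta)]}.$$

At a low bias, $\mu^*=1$ and the seller earns the delegation profit. When $0<\mu^*<1$, the buyer's expected surplus is zero. Quality is then distorted upward where $\eta<b$ and downward where $\eta>b$. From $b^*$ on, there is no distortion. For an exponential prior, $b^*$ is the mean and $\Pi^*=\min\{\Pi^D,\Pi^{FB}\}$.

## 5 Increasing Hazard Rate

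Under Assumption 2, $\eta$ decreases to zero. Hence $m<\eta$ and $m'=m/\eta-1<0$, and $m$ also falls to zero. A constant markup cannot be sustained, because near the top the buyer would refuse to continue.

### 5.1 Ladders versus Menus

Let $v^*$ solve $m(v^*)=b$, with $v^*=0$ if $b\ge m(0)$. Define
$$r(v)=v+\min\{b,m(v)\},\qquad \psi_b(\theta)=\begin{cases}\varphi(\theta)+b&\text{if }\theta<v^*,\\ \theta&\text{if }\theta\ge v^*.\end{cases}$$

**Proposition 3.** *Under Assumption 2, for every $b>0$:*

*(i) The supremum of profit over ladders is $\Pi^L=\mathbb E\,\pi(\psi_b(\theta))$. It is approached with unit prices $r(v_j)$ and limiting allocation $q^{FB}(\psi_b(\theta))$.*

*(ii) Every compact menu, finite or infinite, earns strictly less than $\Pi^L$.*

*(iii) If $b\ge m(c'(0))$, then $\Pi^*=\Pi^L=\Pi^{FB}$.*

*(iv) In the limiting ladder, profit and total surplus $\mathbb E[\theta q-c(q)]$ increase in $b$, and consumer surplus decreases in $b$.*

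Each low upgrade is priced at the intermediary's valuation in the marginal state. Each high upgrade is priced at the buyer's average valuation among those who take it. High upgrades leave no rent, so the seller supplies them efficiently.

Part (iv) contrasts with the non-monotone welfare effects that Kyriazis and Lou find for menus. With ladders, the buyer always weakly prefers a less biased intermediary.

### 5.2 Low Bias

A ladder cannot pass the full bias into its highest prices. The next procedure can.

**Definition 3.** In a *shortlist procedure*, the buyer either stays out or selects one of several two-item lists. He must then buy an item from that list.

We also consider *cheap talk*, in which the intermediary knows $\theta$ and sends unverifiable messages without commitment. Call a perfect Bayesian equilibrium *admissible* if his payoff at $\theta=0$ is nonnegative. This follows from the "no incentive to separate" condition of Chen, Kartik and Sobel (2008): if he could prove that $\theta=0$, the buyer would secure a nonnegative payoff, and so would he.

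**Proposition 4.** *Let Assumption 2 hold. Suppose that $f$ is positive and $C^2$ on $[0,1]$, and that $c$ is $C^3$ with $c''>0$. There is $b_0>0$ such that, for $0<b\le b_0$:*

*(i) Shortlist procedures earn profits that converge to $\Pi^D$, and $\Pi^D>\Pi^L$. The intermediary obtains his favorite item in every state, both under commitment and in an admissible cheap-talk equilibrium.*

*(ii) No admissible cheap-talk equilibrium of any procedure earns more than $\Pi^D$.*

Each list contains the intermediary's favorite items for two distant values. He first names the list and then the item. At the second stage, the buyer would like slightly less quality, but his only alternative is far away. At the first stage, he would like to lower both items. The seller arranges nearby lists so that lowering one item raises the other, at a rate that cancels the gain.

Part (ii) does not extend to commitment at all biases. For every prior in Assumption 2, the proof of Proposition 1 gives a bias and a cost function with $\Pi^*>\Pi^D$.

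### 5.3 Commissions

Now let $b=0$, and let the seller attach a public commission $\kappa\ge0$ to each leaf. She earns $t-\kappa-c(q)$. The intermediary, who commits as before, receives $u+\gamma\kappa$, where $\gamma>0$ measures his taste for money.

For $\alpha\in(0,1)$, let $\rho_\alpha(v)$ be the $\alpha$-quantile of the values above $v$:
$$1-F(\rho_\alpha(v))=(1-\alpha)(1-F(v)).\tag{2}$$

**Proposition 5.** *Let Assumption 2 hold and $b=0$. Suppose that $\gamma<1$ and $\rho_\gamma(v)<v+m(v)$ for all $v<1$. This holds if $f$ is log-concave and $\gamma<1/e$, or if $F$ is uniform and $\gamma<1/2$. Then the supremum of profit over all procedures with commissions is*
$$\mathbb E\,\pi\Big(\theta-\frac{1-\gamma}{\gamma}\big(\rho_\gamma(\theta)-\theta\big)\Big).$$
*If $F$ is uniform and $\gamma\ge1/2$, it is $\mathbb E\,\pi\big(\theta-(1-\theta)/(4\gamma)\big)$. In both cases, ladders followed by one small final offer are optimal.*

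The seller compensates the intermediary only for what the buyer loses relative to an informed choice. The final offer makes this possible. The commission is forfeited if the buyer accepts it, so the intermediary cannot collect while letting eager buyers stop early.

## 6 The Uniform-Quadratic Environment

Let $\theta$ be uniform on $[0,1]$, $c(q)=q^2/2$ and $\bar q\ge2$. Then $v^*=(1-2b)_+$ and
$$\Pi^L=\begin{cases}(1+b)^3/12-b^3&\text{if }b\le1/3,\\ \big(1-(1-2b)^3\big)/6&\text{if }1/3\le b\le1/2,\\ 1/6&\text{if }b\ge1/2.\end{cases}$$
For $b<1/3$, the limiting product line is $[0,1-3b]\cup[1-2b,1]$. It has a distorted lower segment, a gap, and an efficient upper segment.

| Profit | $b=1/10$ | $b=1/5$ | $b=1/3$ | $b\ge1/2$ |
|---|---|---|---|---|
| Menu of Kyriazis and Lou | 0.1070 | 0.1280 | 0.1481 | 0.1481 |
| Best ladder | 0.1099 | 0.1360 | 0.1605 | 0.1667 |

Shortlists approach $\Pi^D=(1+b)^3/12$ for every $b<1/7$. Here a simple pairing suffices if the intermediary falls silent after disobedience.

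Delegation serves $[v,1]$, where $v=(1-b)/2$. Write $\ell=1-v$. A buyer of value $\theta$ who takes the item meant for $\theta'$ receives
$$(\theta-v-b)^2-(\theta'+b-\theta)^2,$$
and staying out corresponds to $\theta'=v$. Only the second term depends on his choice.

Pair each $\theta\in[v,v+\ell/2)$ with $\theta+\ell/2$. Obedience costs $b^2$. Deviating at the first stage costs at least the conditional variance $\ell^2/16$, and deviating at the second costs at least $(\ell/2-b)^2$. Both exceed $b^2$ when $b<1/7$. The inequalities are uniformly strict, so they survive a fine discretization.

With $b=0$ and commissions, profit is $1/(6(2-\gamma))$ for $\gamma\le1/2$. At $\gamma=1/2$, consumer surplus in the limiting ladder is zero, although the intermediary values the buyer's money twice as much as his own.

## 7 Discussion: Connection to Auctions with Advised Buyers

Let $n\ge2$ buyers have independent values drawn from $F$. The seller has one object, which she values at $c_0\ge0$. A *mechanism* is a finite extensive form with perfect recall in which each buyer can stay out.

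Each buyer has his own intermediary with bias $b>0$, whose signals may depend on that buyer's value and observations. Policies and signals are private to each pair. In equilibrium, each pair's play is an outcome given the other pairs' play. For a function $\chi$, write
$$\mathcal R(\chi)=\mathbb E\big[(\max_i\chi(\theta_i)-c_0)_+\big].$$

**Proposition 6.**

*(i) Under Assumption 1, the supremum of profit over all mechanisms is $\min_{\mu\in[0,1]}\mathcal R(\theta-\mu(\eta-b))$. Ascending auctions with hidden exits are optimal.*

*(ii) If the prior is as in Assumption 2 and $c_0<1$, such auctions approach $\mathcal R(\psi_b)$. This is the first-best surplus when $b\ge m(c_0)$.*

*(iii) Suppose in addition that $f$ is positive and $C^2$ on $[0,1]$ and that $b$ is small enough. The supremum of profit over all mechanisms and admissible cheap-talk equilibria is $\mathcal R(\varphi+b)$. It is approached by auctions in which each buyer registers an approved pair of bids and then submits one of them.*

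With bounded values, the English auction equilibrium of Malenko and Tsoy (2019) pools the highest types. Because $\varphi$ is strictly increasing, such pooling earns strictly less than $\mathcal R(\varphi+b)$. Under the conditions of (iii), that equilibrium is therefore not optimal, and two stages suffice to reach the optimum.

## 8 Conclusion

When advice remains available during a sale, the order of the buyer's decisions is an instrument of price discrimination. For regular priors with a decreasing hazard rate, upgrade ladders exhaust its value. In the environment of Kyriazis and Lou, ladders beat every menu, so the coarse product line depends on the buyer choosing only once. These gains rely on binding early choices, which suggests a role for rights of return and exchange.

One case remains unsolved. Under Assumption 2, with commitment and $0<b<m(c'(0))$, we bound $\Pi^*$ but do not determine it. Proposition 1 shows that the usual rent formula cannot settle this case.

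## Appendix

We use the map $\rho_\alpha$ from (2) for general priors. The variable $\rho_\alpha(\theta)$ is distributed as $F$ conditioned on its top $1-\alpha$ mass. Hence, for every $g\ge0$,
$$(1-\alpha)\,\mathbb E\,g(\rho_\alpha(\theta))\le\mathbb E\,g(\theta),\tag{3}$$
with equality if $g$ vanishes below $\rho_\alpha(0)$.

### Proof of Lemma 1

Let $X_j$ indicate that step $j$ is bought. The buyer can always stop just before step $k$, so every policy and best response satisfy
$$\sum_{j\ge k}\Delta_j\,\mathbb E[(\theta-r_j)X_j]\ge0,\qquad k=1,\dots,N.\tag{4}$$
Add these expressions to the intermediary's payoff with weights $b/\beta_k-b/\beta_{k-1}\ge0$. His payoff is then at most
$$\sum_j\frac{b\Delta_j}{\beta_j}\,\mathbb E[(\theta-v_j)X_j].$$
This is uniquely maximized, up to null sets, by $X_j=\mathbf 1_{\theta\ge v_j}$. For these indicators, the left side of (4) is $S_k$, which vanishes whenever its weight is positive. They therefore attain the bound.

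They are also obeyed. A buyer told to stop knows that every remaining unit price exceeds $\theta$. A buyer told to take step $k$ gains $S_k/(1-F(v_k))\ge0$ by obeying from then on. ∎

### Proof of Proposition 1

**Sufficiency.** A decreasing hazard rate implies $\bar\theta=\infty$. Fix a procedure and an outcome, in the form of Section 3.1. Let $s$ be the random plan and $V$ the intermediary's payoff. Fix a bounded, nonnegative, increasing Lipschitz function $h$. Below, $C$ denotes constants that depend only on the procedure, the outcome and $h$.

*Step 1: an approximate price function.* Write $a\prec x$ if move $a$ precedes $x$. For multipliers $\lambda_{az}\ge0$ and a leaf $x$, define the affine function
$$L_x(\theta)=u_x(\theta)+bq_x+\sum_{a\prec x}\sum_z\lambda_{az}\,[u_x(\theta)-u_z(\theta)].$$
Let $L_s$ be its expectation over chance moves under plan $s$, and let $p$ be the maximum of $L_s$ over all plans. Then $p$ is convex.

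Also $p\ge0$. To see this, take a plan that is optimal at every node for a buyer who knows $\theta$. It gives him a nonnegative payoff and makes every multiplier term nonnegative in expectation.

By the minimax theorem, applied to the compact convex set of Section 3.1, $V=\inf_\lambda\mathbb E\,p(\theta)$. Given $\varepsilon>0$, choose $\lambda$ with $\mathbb E\,p\le V+\varepsilon$. Since $\mathbb E\,L_s(\theta)=V+\sum\lambda_{az}O_{az}$, we have
$$\mathbb E\,L_s(\theta)\ge V,\qquad \sum_{a,z}\lambda_{az}O_{az}\le\varepsilon,\qquad \mathbb E[p(\theta)-L_s(\theta)]\le\varepsilon.\tag{5}$$
The slope of $L_x$ at the realized leaf is
$$y=q+\sum_a\mathbf 1_aH_a,\qquad\text{where }H_a=\sum_z\lambda_{az}(q-q_z).$$

*Step 2: $\mathbb E[\mathbf 1_aH_a]\ge-C\varepsilon$.* Suppose $O_{az}=0$. Then switching to $z$ whenever $a$ is recommended is another best response. It changes the intermediary's payoff by $-b\,\mathbb E[\mathbf 1_a(q-q_z)]$, so optimality gives $\mathbb E[\mathbf 1_a(q-q_z)]\ge0$. If instead $O_{az}>0$, then $\lambda_{az}\le\varepsilon/O_{az}$ by (5). There are finitely many constraints, so the claim follows.

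*Step 3: $\operatorname{Cov}(h(\theta),y\mid a)\ge-C\varepsilon$ whenever $\Pr(a)>0$.* Let $P_a>0$ be the product of the chance probabilities on the path to $a$. For a plan $s$ that can reach $a$, let $L_s^a$ be the expectation of $L_x$ conditional on $a$, with slope $y_s^a$.

Take two such plans $s,s'$, and consider the plan that follows $s'$ after $a$ and $s$ elsewhere. Its Lagrangian is at most $p$, so
$$P_a\,[L^a_{s'}(\theta)-L^a_s(\theta)]\le p(\theta)-L_s(\theta).$$
Exchange $(\theta,s)$ with $(\theta',s')$ and add the two inequalities:
$$P_a(\theta-\theta')(y^a_s-y^a_{s'})\ge-[p(\theta)-L_s(\theta)]-[p(\theta')-L_{s'}(\theta')].$$
Multiply by $(h(\theta)-h(\theta'))/(\theta-\theta')$, which is nonnegative and bounded. Then take expectations over two independent draws conditional on $a$. Since $\mathbb E[y\mid\theta,s,a]=y_s^a$, the left side becomes $2P_a$ times the covariance. The right side is at least $-C\varepsilon$ by (5).

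*Step 4: $\mathbb E[h(\theta)(y-q)]\ge-C\varepsilon$.* Define the constants
$$A_a^-=1+\sum_{a'\prec a}\sum_z\lambda_{a'z},\qquad Z_a^-=\sum_{a'\prec a}\sum_z\lambda_{a'z}q_z,$$
and let $A_a,Z_a$ be the same expressions with $a$ itself included. Put
$$D_a=\frac{y+Z_a^-}{A_a^-}-\frac{y+Z_a}{A_a},\qquad \omega_a=\frac1{A_a^-}-\frac1{A_a}\in[0,1].$$
At the first move on a path, $(A_a^-,Z_a^-)=(1,0)$. At the last, $y+Z_a=A_aq$. The terms therefore telescope:
$$y-q=\sum_a\mathbf 1_aD_a.$$

On paths through $a$, write $Y_a=\sum_{a'\succ a}\mathbf 1_{a'}H_{a'}$. Then $y+Z_a=A_aq+Y_a$ and $y+Z_a^-=A_a^-q+H_a+Y_a$. Hence
$$D_a=H_a/A_a^-+\omega_aY_a,$$
and Step 2 gives $\mathbb E[\mathbf 1_aD_a]\ge-C\varepsilon$. By its definition, $D_a$ is also $\omega_ay$ plus a constant. Thus, using Step 3 and $h\ge0$,
$$\mathbb E[\mathbf 1_a\,h\,D_a]=\Pr(a)\,\omega_a\operatorname{Cov}(h,y\mid a)+\mathbb E[h\mid a]\;\mathbb E[\mathbf 1_aD_a]\ge-C\varepsilon.$$
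Summing over $a$ proves the claim.

*Step 5: shifting the states.* Since $p\ge L_s$ everywhere, (5) and Step 4 give
$$\mathbb E\,p(\theta+h(\theta))\ge\mathbb E\,L_s(\theta)+\mathbb E[hy]\ge V+\mathbb E[hq]-C\varepsilon.\tag{6}$$
Fix $\alpha\in(0,1)$ and write $\rho=\rho_\alpha$. From (2),
$$\rho'(\theta)=\frac{\eta(\rho(\theta))}{\eta(\theta)}\ge1,\qquad\int_\theta^{\rho(\theta)}\frac{dx}{\eta(x)}=-\log(1-\alpha)\ge\alpha.$$
So $\rho(\theta)-\theta$ is continuously differentiable, increasing and at least $\alpha\eta(\theta)$.

For $\tau>0$, let $h$ equal $\rho(\theta)-\theta$ on $[0,\tau]$ and be constant afterward. Write $x=\theta+h(\theta)\le\rho(\theta)$. Suppose $p(x)>p(\rho(\theta))$. Then $\theta>\tau$, and convexity gives $p\ge p(x)$ on $[0,\tau]$. Hence $p(x)\le\mathbb E\,p/F(\tau)$. Combining this with (3) and (6),
$$(V+\varepsilon)\Big(\frac1{1-\alpha}+\frac{1-F(\tau)}{F(\tau)}\Big)\ge V+\mathbb E[hq]-C\varepsilon.$$
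Let $\varepsilon\to0$ and then $\tau\to\infty$. This yields $V\ge(1-\alpha)\,\mathbb E[\eta q]$. Letting $\alpha\to0$ proves (1).

**Necessity.** If the hazard rate is not decreasing, there are $0<v_1<v_2<\bar\theta$ with $\eta(v_1)>\eta(v_2)$. Scaling all items by a common factor affects neither behavior nor (1), so take $\bar q=4$. Define items of quality $0,\dots,4$ through the buyer's payoffs:
$$u_0=0,\qquad u_2=2(\theta-v_1-b),\qquad u_4=u_2+2(\theta-v_2-b),$$
$$u_1=u_2-(\theta-v_1-b/2),\qquad u_3=u_2+(\theta-v_2-b/2).$$
The buyer takes item 0, 2 or 4, or enters a second stage in which he must take item 1 or 3.

Put multiplier one on the constraint that entrants do not prefer item 2. The Lagrangians of items 1 and 3 are
$$2u_1-u_2+b=0,\qquad 2u_3-u_2+3b=u_4+4b.$$
They coincide with those of items 0 and 4. The intermediary's payoff is therefore at most
$$\mathbb E[2(\theta-v_1)_++2(\theta-v_2)_+]=\mathbb E[\eta q^0],\qquad\text{where } q^0=2\cdot\mathbf 1_{\theta\ge v_1}+2\cdot\mathbf 1_{\theta\ge v_2}.$$

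Let $q$ equal $q^0$, except that $q=1$ on $[v_1-\varepsilon,v_1)$ and $q=3$ on $[v_2,v_2+\varepsilon')$. For small $\varepsilon$, choose a small $\varepsilon'$ so that the constraint binds:
$$\int_{v_1-\varepsilon}^{v_1}(v_1+b/2-\theta)\,dF=\int_{v_2}^{v_2+\varepsilon'}(v_2+b/2-\theta)\,dF.$$
The masses $g,g'$ of these two intervals satisfy $g'/g\to1$ as $\varepsilon\to0$.

This allocation is obeyed if first $b$ and then $\varepsilon$ are small. At posterior mean $w$, the best item is 0 if $w\le v_1$, item 2 if $v_1+b\le w\le v_2$, and item 4 if $w\ge v_2+2b$. This covers the three direct recommendations. Entrants have a mean near $(v_1+v_2)/2$, so their best deviation is item 2, and they are indifferent. At the second stage, $u_3-u_1=2\theta-v_1-v_2-b$ has the required sign.

The allocation maximizes the Lagrangian in every state, so it is an outcome with payoff $\mathbb E[\eta q^0]$. However,
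$$\mathbb E[\eta q]-\mathbb E[\eta q^0]=g\,\big(\eta(v_1)-\eta(v_2)+o(1)\big)>0,$$
so (1) fails. ∎

For the remark after Proposition 4, choose $v_1$ with $\varphi(v_1)>0$. Let marginal cost be $\varphi(v_1)+b$ on $[0,2]$ and $\varphi(v_2)+b$ on $[2,4]$. Then $q^0$ is the delegation optimum, and the outcome above earns $\Pi^D+g(\eta(v_1)-\eta(v_2)+o(1))$. The strict gain survives a uniformly small perturbation to a cost that satisfies our assumptions.

### Proof of Proposition 2

Let $S=\mathbb E[u]$. Participation and (1) give $S\ge\mu\,\mathbb E[(\eta-b)q]$ for every $\mu\in[0,1]$. Profit equals $\mathbb E[\theta q-c(q)]-S$, so it is at most
$$\Phi(\mu):=\mathbb E\,\pi(\theta-\mu(\eta-b)).$$

Conversely, take a nonzero step allocation $q=\sum_j\Delta_j\mathbf 1_{\theta\ge v_j}$ and the common markup $\beta=\min\{b,\mathbb E[\eta q]/\mathbb E[q]\}$. Then
$$S_1=\mathbb E[(\eta-\beta)q]=\big(\mathbb E[(\eta-b)q]\big)_+,$$
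which is zero if $\beta<b$. Since $m$ is increasing, all negative summands of $S_1$ precede all positive ones. Thus every $S_k\ge0$. By Lemma 1, the ladder earns
$$\mathbb E[\theta q-c(q)]-\big(\mathbb E[(\eta-b)q]\big)_+.\tag{7}$$
Because $\mathbb E\,\eta=\mathbb E\,\theta<\infty$, step approximations approach (7) for every increasing allocation. The allocation $q^*$ is increasing, since $\varphi$ is.

The function $\Phi$ is convex and differentiable, with $\Phi'(\mu^*)=-R$, where $R=\mathbb E[(\eta-b)q^*]$. Hence $R\le0$ if $\mu^*=0$, $R=0$ if $\mu^*$ is interior, and $R\ge0$ if $\mu^*=1$. In each case $R_+=\mu^*R$, so (7) at $q^*$ equals $\Phi(\mu^*)$.

Finally, $\Phi(0)=\Pi^{FB}$ is the minimum if and only if $\Phi'(0)\ge0$, that is, $b\ge b^*$. ∎

### Proof of Proposition 3

Below $v^*$ we have $\eta>m>b$. Thus $\psi_b$ is increasing and $\psi_b(\theta)\le\theta$. The identity $\mathbb E[\eta\mathbf 1_{\theta\ge v}]=(1-F(v))m(v)$ gives
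$$\mathbb E[\psi_b\mathbf 1_{\theta\ge v}]=(1-F(v))\,r(v).\tag{8}$$

**(i)** The markups $\beta_j=\min\{b,m(v_j)\}$ satisfy Lemma 1. By (8), revenue is $\mathbb E[\psi_bq]$. Step approximations to $q^{FB}(\psi_b)$ therefore approach $\Pi^L$.

Now take any ladder. Consider the relaxed problem of maximizing the intermediary's payoff over indicators $X_1\ge\dots\ge X_N$ subject only to (4). If feasible indicators are recommended step by step, the buyer has a best response that obeys every recommendation to continue. Any further purchases benefit both him and the intermediary. Hence every outcome solves the relaxed problem.

Replacing each $X_j$ by the upper tail of equal probability preserves (4). It strictly raises the objective unless the two coincide. So $X_j=\mathbf 1_{\theta\ge v_j}$ with increasing cutoffs.

Group the steps that share a cutoff $v<1$. We claim that their average unit price, weighted by $\Delta_j$, is at most $v+b$. Otherwise, raising their cutoff slightly raises the objective. This change relaxes constraint $k$ if the group's steps $j\ge k$ have an average price above $v$. If that average is at most $v$, then $k$ lies in the group, those steps give the buyer positive surplus, and constraint $k$ is slack. Later constraints are unaffected. The change is thus feasible, a contradiction.

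Apply the claim to the steps with $v_j<v^*$, and apply (4) to the remaining steps. Revenue is at most $\sum_j\Delta_j(1-F(v_j))r(v_j)=\mathbb E[\psi_bq]$, so profit is at most $\Pi^L$.

**(ii)** Fix a menu. Let $U(w)$ be the buyer's indirect utility, and $(q(w),t(w))$ his highest optimal item. The intermediary's utility $u^I=U+bq$ is bounded, nonnegative and upper semicontinuous. Let $G$ be an optimal distribution of posterior means, with value $V$.

*A price function.* For a Lipschitz objective on $[0,1]$, there is a convex majorant whose integral against $F$ equals the value of the persuasion problem (Dworczak and Martini, 2019; Dizdar and Kováč, 2020). Apply this to Lipschitz functions that decrease to $u^I$. Their values converge to $V$ by compactness.

The majorants are nonnegative and convex with bounded integrals. A subsequence therefore converges on $(0,1)$ to a convex $p\ge u^I$. By Jensen's inequality and Fatou's lemma,
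$$V\le\int p\,dG\le\int p\,dF\le V.$$
So $p=u^I$ almost everywhere under $G$. Moreover, $p$ is affine on each *block*, meaning each component of the set $\{x:\int_0^x(F-G)>0\}$.

*Rearrangement.* Put $w(\theta)=G^{-1}(F(\theta))$, $\tilde q=q\circ w$ and $\tilde t=t\circ w$, with $\tilde q(0)=\tilde t(0)=0$. Profit is $\mathbb E[\tilde t-c(\tilde q)]$. Outside the blocks, $G$ is continuous and equals $F$. Hence $w$ maps each block into itself, and $w(\theta)=\theta$ almost everywhere else.

Where $p(w)=u^I(w)$, the right derivative of $p$ is at least $q(w)$. So $p'\ge\tilde q$ almost everywhere, and $p(\theta)\ge\int_0^\theta\tilde q$. For almost every $\theta$ in a block with left end $\theta_0$, writing $w=w(\theta)$,
$$(\theta+b)\tilde q(\theta)-\tilde t(\theta)=p(w)+(\theta-w)\tilde q(\theta)\ge p(\theta_0+)+(\theta-\theta_0)\tilde q(\theta)\ge\int_0^\theta\tilde q.$$
Outside the blocks, the left side equals $p(\theta)$ almost everywhere. Integrating by parts,
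$$\tilde t(\theta)\le\int_0^\theta(v+b)\,d\tilde q(v)\quad\text{for almost every }\theta.\tag{9}$$

Because $G$ is a mean-preserving contraction of $F$,
$$\int_v^1w\,dF\le\int_v^1\theta\,dF\quad\text{for all }v.\tag{10}$$
In particular, $w(v)\le v+m(v)$. For $\theta<\theta'$, the buyer's incentive constraint gives
$$\tilde t(\theta')-\tilde t(\theta)\le w(\theta')\,[\tilde q(\theta')-\tilde q(\theta)].\tag{11}$$
Summing over fine partitions yields $\tilde t(\theta')-\tilde t(\theta)\le\int_\theta^{\theta'}(v+m(v))\,d\tilde q(v)$.

Use (9) up to points increasing to $v^*$, and the last inequality beyond them. If $v^*=0$, use only the latter. We obtain $\tilde t(\theta)\le\int_0^\theta r\,d\tilde q$ almost everywhere. By (8), profit is at most $\mathbb E[\psi_b\tilde q-c(\tilde q)]\le\Pi^L$.

*Strictness.* Equality requires $\tilde q=q^{FB}(\psi_b)$ and $\tilde t(\theta)=\int_0^\theta r\,d\tilde q$ almost everywhere. Near 1, this allocation is strictly increasing. Letting $\theta\uparrow\theta'$ in (11) then gives $w(\theta')\ge r(\theta')>\theta'$ almost everywhere near 1. This contradicts (10).

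**(iii)** Here $v^*\le c'(0)$. Below $v^*$, both $\pi(\psi_b(\theta))$ and $\pi(\theta)$ are zero. Above $v^*$, they coincide.

**(iv)** As $b$ rises, $\psi_b$ rises pointwise and stays below $\theta$. So profit rises, and quality moves toward its efficient level.

Consumer surplus is the integral over quality levels $x$ of $\mathbb E[(\theta-r(v_x))\mathbf 1_{\theta\ge v_x}]$, where $v_x$ is the cutoff for receiving at least $x$. This term is zero unless $v_x<v^*$, in which case it is positive. That case occurs exactly when
$$c'(x)<v^*+m(v^*)-\eta(v^*).$$
The right side increases in $v^*$, so the set of such $x$ shrinks as $b$ rises. On that set, $\varphi(v_x)+b=c'(x)$. Thus $v_x$ falls and the price $r(v_x)=c'(x)+\eta(v_x)$ rises. Since the price exceeds the cutoff, both changes lower the term. ∎

### Proof of Proposition 4

**(i)** Let $q=q^{FB}(\varphi+b)$, and let $v$ solve $\varphi(v)+b=c'(0)$. For small $b$, the cutoff $v$ is bounded away from 0 and 1, and $q$ vanishes below $v$. On $[v,1]$, $q'$ is Lipschitz, bounded and bounded away from zero. All constants below are uniform in small $b$ and in the grid size $M$, which we take large.

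*Coordinates.* On $[v,1]$, change variables to
$$\xi(\theta)=4\int_v^\theta\sqrt{fq'}\Big/\int_v^1\sqrt{fq'}\ \in[0,4].$$
Let $g(\xi)$ be the density and $Q(\xi)$ the allocation in this variable. Both $g$ and $Q'$ are Lipschitz, bounded and bounded away from zero. By construction, $gQ'$ is a constant $K_0$.

*Items.* Divide $[0,4]$ into $4M$ equal cells with midpoints $\xi_j$. Let $v_j$ be the lowest value in cell $j$. Let $w_j$ and $q_j$ be the conditional means of $\theta$ and $q$ in that cell, and let $g_j/M$ be its probability. Then
$$g_j=g(\xi_j)+O(M^{-1}),\qquad q_j=Q(\xi_j)+O(M^{-2}).\tag{12}$$
Set $q_0=t_0=0$ and $t_j=\sum_{i\le j}(v_i+b)(q_i-q_{i-1})$. The intermediary's favorite item is $j$ in cell $j$, and 0 below $v$.

In cell $j$, his expected loss from item $k$ is
$$R_{jk}=\sum_{i=\min(j,k)+1}^{\max(j,k)}|w_j-v_i|\,(q_i-q_{i-1}).$$
The increments $q_i-q_{i-1}$ for $i\ge2$, and the distances from $w_j$ to the ends of its cell, are at least a constant times $1/M$. Hence there is $K_1>0$ with $R_{jk}\ge K_1(j-k)^2/M^2$ for $k\ge1$. Also $R_{j0}\ge R_{j1}$. The buyer's loss is $R_{jk}-b(q_j-q_k)$.

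*Lists.* Offer the pairs
$$(i,\,3M+1-i)\ \text{ for }1\le i\le M,\qquad (i,\,5M+1-i)\ \text{ for }M<i\le2M.$$
They partition the cells, and the indices in each pair differ by more than $M$. The intermediary first reveals either that $\theta<v$ or which pair contains $\theta$. He then reveals the cell.

*Obedience.* A buyer told that $\theta<v$ stays out. Consider a buyer told the pair $(i,j)$, with $i<j$. A deviation selects an item $k$ for cell $i$ and an item $l$ for cell $j$. Either both come from one list, possibly with $k=l$, or $k=l=0$. His loss is proportional to
$$g_iR_{ik}+g_jR_{jl}+b\,[g_i(q_k-q_i)+g_j(q_l-q_j)].\tag{13}$$

Suppose he stays out, or $|k-i|\ge M/2$, or $|l-j|\ge M/2$. Then (13) is at least $K_1/4-O(b)$.

Otherwise $k<l$, so $(k,l)$ is a list. Its index sum is within $M$ of $i+j$, and so equals $i+j$. Thus $k=i+\delta M$ and $l=j-\delta M$, where $\delta=0$ or $|\delta|\ge1/M$. By (12),
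$$g_i(q_k-q_i)=K_0\delta+O(\delta^2),\qquad g_j(q_l-q_j)=-K_0\delta+O(\delta^2).$$
So (13) is at least $(K_2-O(b))\delta^2$ for some $K_2>0$. In both cases, absorbing the lower bound on $g$ into the constants, the loss is nonnegative for small $b$.

*Equilibrium and profit.* The intermediary obtains his favorite item in every state, so this is an outcome under commitment. For the same reason, he has no profitable lie under cheap talk. After a deviation by the buyer, let him babble. This is a continuation equilibrium and only lowers the buyer's deviation payoff. The intermediary's payoff at $\theta=0$ is zero, so the equilibrium is admissible.

Revenue is the expectation of $(\varphi+b)$ times the step allocation, so profit converges to $\Pi^D$. Finally, for $b<m(0)$ we have $\mathbb E[b-\eta\mid\theta\ge v^*]=0$. Convexity of $\pi$ gives
$$\Pi^D-\Pi^L\ge\mathbb E\big[(b-\eta)\,q^{FB}(\theta)\,\mathbf 1_{\theta\ge v^*}\big]>0,$$
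because $b-\eta$ and $q^{FB}$ are both increasing and nonconstant on $(v^*,1)$.

**(ii)** Under cheap talk, each type of intermediary can imitate any other. His equilibrium payoff therefore satisfies
$$V(\theta)\ge V(\theta')+(\theta-\theta')\,\mathbb E[q\mid\theta'].$$
The envelope formula gives $\mathbb E\,V=V(0)+\mathbb E[\eta q]$. Profit is thus $\mathbb E[(\varphi+b)q-c(q)]-V(0)\le\Pi^D$. ∎

### Proof of Proposition 5

Fix $\alpha\in(0,1)$ with $\alpha\le\gamma$, and write
$$\chi_\alpha(\theta)=\theta-\frac{1-\alpha}{\gamma}\,(\rho_\alpha(\theta)-\theta).$$
This function is strictly increasing, because $\rho_\alpha'=\eta(\rho_\alpha)/\eta\le1$.

*Upper bound.* Let $U(\theta)\ge0$ be the payoff of an informed buyer in the procedure, and let $S=\mathbb E[u]\ge0$. The intermediary can disclose everything, so $S+\gamma\,\mathbb E\kappa\ge\mathbb E\,U$. An informed buyer of type $\rho_\alpha(\theta)$ can copy the plan used at $\theta$. By (3),
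$$\mathbb E\,U\ge(1-\alpha)\big(S+\mathbb E[(\rho_\alpha(\theta)-\theta)q]\big).\tag{14}$$
Combining these inequalities with $\mathbb E\,t=\mathbb E[\theta q]-S$ gives
$$\mathbb E[t-\kappa]\le\mathbb E[\chi_\alpha q]-(1-\alpha/\gamma)\,S.\tag{15}$$
So profit is at most $\mathbb E\,\pi(\chi_\alpha)$.

*Construction.* Suppose $\rho_\alpha(v)<v+m(v)$ for all $v<1$. Approximate $q^{FB}(\chi_\alpha)$ by a step allocation whose cutoffs $v_j>0$ form a fine grid of the served interval. Set $r_j=\rho_\alpha(v_j)$. Let cell $j=0,\dots,N$ contain the values that take exactly $j$ steps. Denote its mean by $w_j$, its quality by $q_j$ and the payoff from its item by $u_j$. Since $v_j<r_j<v_j+m(v_j)$, the buyer strictly prefers to obey the cutoff policy.

An informed buyer's payoff in this ladder is $U_0(\theta)=\sum_j\Delta_j(\theta-r_j)_+$. It satisfies (14) with equality, because type $\rho_\alpha(\theta)$ buys exactly the steps with $v_j\le\theta$, and $U_0$ vanishes below $\rho_\alpha(0)$.

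After the buyer stops with $j$ steps, offer him extra quality $\delta$ at unit price $w_j$. For small $\delta$, he still obeys, and he is willing to decline this offer.

Let $p$ be $\delta$ plus the linear interpolation of $U_0$ at the cell boundaries. Then $p$ is convex, $p\ge U_0+\delta$, and its slope on cell $j$ is at most $q_j$. Pay the commission
$$\kappa_j=\big(p(w_j)-u_j(w_j)\big)/\gamma\ge0$$
if the buyer declines the final offer, and nothing otherwise.

Consider any policy, and let $w$ be the buyer's final posterior mean. If he accepts, the intermediary gets at most $U_0(w)+\delta\le p(w)$. If he declines, then $w\le w_j$, and the intermediary gets $p(w_j)+q_j(w-w_j)\le p(w)$. By Jensen's inequality, no policy yields more than $\mathbb E\,p(\theta)$. The cutoff policy attains this value, since $p$ is affine on each cell.

As $\delta$ and the mesh vanish, $\mathbb E[p-U_0]\to0$. So (15) holds with equality in the limit. Taking $\alpha=\gamma$ proves the first formula.

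For the uniform prior, $\rho_\alpha(v)-v=\alpha(1-v)$ and $m(v)=(1-v)/2$. The condition thus holds for $\alpha<1/2$. If $\gamma\ge1/2$, let $\alpha\uparrow1/2$. Then $S\to0$, and profit approaches the upper bound $\mathbb E\,\pi(\chi_{1/2})$, which is the second formula.

Finally, a random variable with a log-concave density lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Applying this to $\theta$ conditional on $\theta\ge v$ gives the condition for $\gamma<1/e$. ∎

### Proof of Proposition 6

Fix the play of all pairs except $i$. By independence and perfect recall, buyer $i$ faces a procedure in the sense of Definition 1. Its decision nodes are his information sets, and rivals' actions become chance moves. Its leaves carry his expected winning probability and payment.

**(i)** Apply Proposition 1 and participation to each buyer, and sum with a common weight $\mu$. Profit is at most $\mathcal R(\theta-\mu(\eta-b))$.

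At a minimizer $\mu^*$, this virtual surplus is maximized by awarding the object to the highest value above a reserve. Divide the values above the reserve into finitely many cells of small probability. Award the object to the highest cell, breaking ties at random. The interim winning probabilities $Q_j$ form an increasing step allocation.

Take the ladder for this allocation from the proof of Proposition 2, with cumulative payments $T_j$. Let each buyer climb without observing the others. The buyer who climbs highest wins and, if he took $j\ge1$ steps, pays $T_j/Q_j$. Each pair then faces exactly this ladder, so Lemma 1 shows that the cutoff policies form an equilibrium.

Ties in virtual value have probability zero, so the upper bound is differentiable in $\mu$. The first-order argument in the proof of Proposition 2 shows that profits converge to its minimum.

**(ii)** Use the same auction with unit prices $r(v_j)$ and the reserve at which $\psi_b$ crosses $c_0$. Lemma 1 and (8) give the limiting profit $\mathcal R(\psi_b)$. If $b\ge m(c_0)$, then $v^*\le c_0$, and this equals $\mathcal R(\theta)$.

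**(iii)** The envelope argument of Proposition 4(ii), applied to each intermediary, bounds profit by $\mathcal R(\varphi+b)$.

The maximizing allocation has interim probability $F(\theta)^{n-1}\mathbf 1_{\theta\ge v}$, where $\varphi(v)+b=c_0$. For small $b$, the cutoff $v$ is bounded away from 0 and 1. This function therefore has the properties used in the proof of Proposition 4(i), which allows a jump at $v$. Its cell averages are exactly the winning probabilities when the highest cell wins and ties are broken at random.

Offer each buyer, privately, the shortlists from that proof, with item $j$ interpreted as a bid in cell $j$. The resulting equilibrium is admissible, and its profit converges to $\mathcal R(\varphi+b)$. ∎
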